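# Can Linear Models Leak Protected Attributes? A Sharp Threshold for Bias Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Hamman, Chen, and Dutta showed that model developers can reconstruct the protected attributes of a test dataset by asking for the statistical parity gaps of their models. The models in those attacks are edited separately at each individual, so a compliance team might respond by accepting only linear classifiers. We determine exactly how much protection this rule buys. For $n$ individuals with features drawn from a bounded density on a bounded subset of $\mathbb R^d$, $d\ge2$, the number of queries needed to recover every protected attribute is

$$\Big(\frac{2d}{d-1}+o(1)\Big)\frac{n\,\mathsf H}{\log_2 n},$$

where $\mathsf H$ is the conditional entropy of the attribute given the features. Non-adaptive queries attain this threshold. Below it, even adaptive developers misidentify a constant fraction of the dataset. We also show that small decision trees leak asymptotically more slowly, and that linear classifiers cannot match the compressed sensing attack on a small minority group.

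## 1 Introduction

Institutions that must withhold protected attributes from their model developers often leave fairness testing to a compliance team. The developers submit a model and receive a fairness metric computed on a test dataset. Hamman, Chen, and Dutta [1] observed that this arrangement leaks. With $n$ statistical parity queries, the developers learn all $n$ attributes. If the disadvantaged group has only $N_0$ members, compressed sensing reduces the cost to $O(N_0\log(n/N_0))$ queries.

Both attacks flip or perturb a model's output individual by individual. A compliance team that inspects its submissions could refuse such models and insist on a simple class. Linear classifiers in a fixed dimension $d$ produce only $O(n^d)$ of the $2^n$ possible prediction vectors, and their parity gaps are strongly correlated. *How many bias queries does reconstruction take when every submitted model must be linear?*

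Our contributions are the following.

**1. Reconstruct all attributes with sublinearly many linear models:** We give a non-adaptive strategy, *Linear-Reveal*, that uses $(\frac{2d}{d-1}+o(1))\,n\mathsf H/\log_2 n$ queries (Theorem 1). The conclusion of [1] raises the possibility of combining bias queries with inference from features. In our setting, the factor $\mathsf H$ is the exact benefit of that combination. Theorem 3 treats arbitrary attribute vectors.

**2. Prove a matching lower bound for adaptive developers:** Theorem 4 bounds the leakage of any model class in terms of its hereditary discrepancy. It shows that the constant above is optimal, and that small decision trees need $\Omega(n/\log\log n)$ queries.

**3. Find what replaces compressed sensing:** Non-adaptive recovery of an arbitrary group of size $N_0$ takes $n^{1/d}N_0^{1-1/d}$ linear queries, up to logarithmic factors, whenever $n^{1/(d+1)}\le N_0\le n/8$ (Theorems 2 and 5).

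**Related Works:** With unrestricted binary classifiers, our problem is coin weighing, whose non-adaptive complexity is $(2+o(1))n/\log_2 n$ [2–4]. For independent labels, this threshold is multiplied by their entropy [5, 6]. The upper bounds in these works depend on the freedom to query arbitrary subsets. We know of no earlier $o(n)$ bound for halfspaces.

The closest work on privacy is by Muthukrishnan and Nikolov [7]. Building on [8], they show that differentially private halfspace counting has optimal root mean square error of order $n^{1/2-1/(2d)}$. They study the amount of noise, whereas we count exact queries. Ferry et al. [9] use a model's fairness to improve attribute reconstruction. Geometric restrictions also appear in group testing with boxes [10] and in separating random points by hyperplanes [11].

Several of our tools are borrowed. The first-moment approach follows [2, 5], and bounding probabilities through level sets of a characteristic function goes back to Halász [12]. Our scale-by-scale accounting is inspired by local entropy averages [13]. We also use the dual Sudakov inequality of Pajor and Tomczak-Jaegermann (see [14]), decoding in the style of Count Sketch [15], and repeated halving [16]. The main new ingredient is Lemma 1, a joint anti-concentration estimate for about $n/\log n$ halfspace counts.

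## 2 Problem Setup

### 2.1 Preliminaries

The test dataset has features $X=(x_1,\dots,x_n)$ in $\mathbb R^d$ and protected attributes $A=(a_1,\dots,a_n)\in\{0,1\}^n$. Let $N_a$ be the number of individuals with attribute $a$. A *linear classifier* is the indicator function of a closed halfspace.

**Definition 2.1 (Statistical Parity Gap).** When $N_0,N_1\ge1$,

$$SP(h)=\frac1{N_1}\sum_{j:a_j=1}h(x_j)-\frac1{N_0}\sum_{j:a_j=0}h(x_j).$$

Write $\langle h,z\rangle=\sum_j h(x_j)z_j$. Rearranging the definition gives

$$n\langle h,A\rangle=N_0N_1\,SP(h)+N_1\langle h,\mathbf 1\rangle.\tag{1}$$

Thus, once the group sizes are known, a bias query is equivalent to the count $\langle h,A\rangle$.

Logarithms are to base 2, and $H_2$ is the binary entropy function. We put $L=\log n$ and $\kappa=\frac{d-1}{2d}$. Positive constants $c,C$ may change from line to line and depend on fixed parameters, but not on $n$.

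### 2.2 Problem Statement

Fix $d\ge2$. The pairs $(x_j,a_j)$ are i.i.d. from a fixed distribution, under which $x_j$ has a density bounded by $C_0$ and supported in $[0,1)^d$. The attribute may depend on the features in any way, provided that $\mathsf H=H(a_1\mid x_1)>0$.

The developers know $X$ and the distribution. They submit linear classifiers and receive the exact gaps. A strategy is *non-adaptive* if it chooses every classifier before seeing any answer. We will show that the threshold for recovering $A$ is

$$m^*=\frac{n\mathsf H}{\kappa\log n}.$$

**Remark 1.** The equal opportunity gap is the parity gap among individuals with a positive true label. Our results apply to it after restricting to that subpopulation.

## 3 Linear-Reveal: Linear Models Leak Protected Attributes

### 3.1 Leakage From Sublinearly Many Queries

We start with two simple cases.

**Example 1 (Group Sizes).** Some linear classifier accepts only one individual, a vertex of the convex hull of $X$. As in [1, Example 1], its gap is $1/N_1$ or $-1/N_0$. One query therefore reveals both group sizes.

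**Example 2 (Parallel Thresholds).** Sort the individuals along a generic direction. The $n-1$ thresholds between consecutive individuals reveal $A$. None can be omitted, since the two individuals it separates could then exchange attributes unnoticed.

Using many directions does much better.

**Theorem 1 (Reveal From Linear Classifiers).** *For every $\delta>0$, there is a randomized non-adaptive strategy that queries at most $(1+\delta)m^*$ linear classifiers and outputs $A$ with probability $1-o(1)$.*

The proof is in Appendices A and B. The strategy uses a family $\mathcal G_0$ taken from a grid of about $n/\log n$ hyperplanes. Neighboring hyperplanes disagree on roughly $n^{1-1/d}$ individuals, so their counts differ by a fluctuation of roughly $n^\kappa$. The work lies in showing that these fluctuations jointly supply $\kappa\log n$ useful bits per query.

Call an attribute vector *typical* if each small cube contains about the expected number of members of each group. Appendix A.2 makes this precise and specifies $\mathcal G_0$.

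**Algorithm 1: Linear-Reveal**

1. Submit the classifier of Example 1, the family $\mathcal G_0$, and the family of Theorem 2 with $k=\lfloor n/L^5\rfloor$.
2. Convert the answers into counts using (1).
3. Let $\hat A$ be the lexicographically first typical vector with the observed counts on $\mathcal G_0$.
4. Recover the sparse vector $A-\hat A$ by Theorem 2, and add it to $\hat A$.

**Remark 2.** Step 3 is an exhaustive search. Theorem 1 concerns the number of queries and makes no claim of computational efficiency.

### 3.2 Leaking a Small Group With Fewer Queries

The next result supplies Step 4. Applied to $z=\mathbf 1-A$, it also recovers a disadvantaged group of size at most $k$.

**Theorem 2 (Reveal Sparse Vectors).** *With probability $1-o(1)$ over $X$, the following holds for every $k\le n$. There is a random non-adaptive family of*

$$O\big(n^{1/d}k^{1-1/d}L+n^{2/(d+1)}L^2\big)$$

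*linear classifiers such that any fixed $z\in\mathbb Z^n$ with at most $k$ nonzero entries is recovered from the values $\langle h,z\rangle$ with probability at least $1-1/n$.*

*Proof.* Call a data point *crowded* if another lies within distance $n^{-2/(d+1)}$. The expected number of crowded points is $O(n^{2/(d+1)})$, so with probability $1-o(1)$ there are at most $n^{2/(d+1)}L$. Read $z_j$ at each of them by isolating it between two parallel hyperplanes.

By Chernoff's bound and a union bound over centers and dyadic radii, with probability $1-o(1)$ every ball of radius $s$ around a data point contains at most $C(ns^d+L)$ data points. The $l$-th nearest neighbor of a point is then at distance at least $c(l/n)^{1/d}$ when $l\ge2CL$. For every uncrowded $x_j$, this gives

$$\sum_{l\ne j:\ z_l\ne0}\frac1{|x_j-x_l|}\le\Lambda:=C\big(n^{2/(d+1)}L+n^{1/d}k^{1-1/d}\big).$$

Cut the unit cube into slabs of width $c/\Lambda$ perpendicular to a uniformly random direction. With $O(\Lambda)$ queries we learn the sum of $z$ in every slab. Two points at distance $s$ share a slab with probability $O(c/(\Lambda s))$. For small enough $c$, the sum in the slab containing $x_j$ therefore equals $z_j$ with probability at least $3/4$. Repeat with $O(L)$ independent directions and take the majority value for each $j$. ∎

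### 3.3 Extension to Arbitrary Attribute Vectors

The attributes need not be random. They may even be chosen after $X$ is known.

**Theorem 3.** *Fix $\delta>0$. With probability $1-o(1)$ over $X$, there is a randomized non-adaptive strategy with at most $(\log3+\delta)\,n/(\kappa\log n)$ linear queries that recovers each nonconstant $A\in\{0,1\}^n$ with probability at least $1-1/n$.*

See Appendix A.2 for the proof.

## 4 Limiting Leakage by Restricting the Model Class

### 4.1 A Lower Bound From Discrepancy

**Definition 4.1 (Hereditary Discrepancy).** A class of binary classifiers has hereditary discrepancy at most $\Delta$ on $X$ if every $S\subseteq[n]$ has a partition $S=S'\cup S''$ with $|\langle h,\mathbf 1_{S'}-\mathbf 1_{S''}\rangle|\le\Delta$ for all $h$ in the class.

On any $n$ points in $\mathbb R^d$, one can take $\Delta=O(n^\kappa)$ for halfspaces [17] and $\Delta=O(L^{d-1/2})$ for axis-parallel boxes [18].

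**Theorem 4 (Adaptive Lower Bound).** *Suppose that a class has hereditary discrepancy at most $\Delta=\Delta(n)$ on every $n$-point set, where $\Delta\to\infty$. For each $\delta\in(0,1)$ there is $c>0$ with the following property. Any adaptive randomized strategy making at most $(1-\delta)n\mathsf H/\log\Delta$ queries from the class misidentifies at least $cn$ individuals with probability $1-o(1)$.*

*Proof.* Fix $X$ and the strategy's random choices. We count its possible outputs as $A$ varies.

Start from $S_0=\{j:a_j=1\}$. Apply Definition 4.1 a total of $k=\lceil\log\log\Delta\rceil$ times, always keeping the smaller part. This produces a set $S_k$ of size at most $n/2^k$ such that, for every $h$ in the class,

$$|\langle h,A\rangle-2^k\langle h,\mathbf 1_{S_k}\rangle|\le(1+2+\dots+2^{k-1})\Delta<2^k\Delta.$$

There are $2^{o(n)}$ choices for $(N_1,S_k)$. Given this pair and the previous answers, (1) leaves at most $2^{k+1}\Delta+1=\Delta^{1+o(1)}$ possibilities for the next answer. Hence there are at most $2^{(1-\delta)n\mathsf H+o(n)}$ outputs.

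Choose $c<1/2$ with $H_2(c)=\delta\mathsf H/3$. At most $2^{(1-2\delta/3)n\mathsf H+o(n)}$ vectors lie within Hamming distance $cn$ of an output. By the law of large numbers, with probability $1-o(1)$ the true vector has conditional probability at most $2^{-(1-\delta/3)n\mathsf H}$ given $X$. The vectors with both properties have total conditional probability $o(1)$. ∎

For linear classifiers we may take $\log\Delta=(\kappa+o(1))\log n$. **Theorems 1 and 4 therefore show that $m^*$ is the sharp threshold, with or without adaptivity.**

**Remark 3.** An axis-parallel decision tree with $s$ leaves accepts a disjoint union of at most $s$ boxes, so $\Delta=O(sL^{d-1/2})$. Trees with polylogarithmically many leaves thus need $\Omega(n/\log\log n)$ queries.

### 4.2 Linear Models Cannot Match Compressed Sensing

**Theorem 5.** *Let $X$ be any $n$ distinct points in $\mathbb R^d$, and let $2\le k\le n/8$. A randomized non-adaptive strategy that recovers every $A$ with $N_0=k$ with probability at least $2/3$ needs $\Omega(n^{1/d}k^{1-1/d}/\log k)$ linear queries.*

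*Proof.* By Matoušek's partition theorem [19], $X$ has a partition into classes of size between $2k$ and $4k$ such that every halfspace splits $O((n/k)^{1-1/d})$ classes. Choose a uniformly random class, and let the disadvantaged group be a uniformly random $k$-subset of it.

Suppose there are $m$ queries. By Markov's inequality, with probability at least $3/4$ at most $q=Cm(k/n)^{1/d}$ of them split the chosen class. Given the class, the other answers are fixed, and each splitting query has at most $k+1$ possible answers. The success probability is thus at most $\frac14+(k+1)^q/\binom{2k}k$. It follows that $(k+1)^q\ge\frac5{12}\binom{2k}k\ge2^{k/2}$. ∎

## 5 Conclusion and Future Work

Accepting only linear classifiers raises the cost of reconstruction by a factor of just $d/(d-1)$ over non-adaptive queries to arbitrary binary classifiers, when the attributes are independent of the features. A compliance team that releases exact gaps therefore gains little from this restriction.

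Our results are asymptotic in $n$ for fixed $d$, and they do not require the submitted models to be accurate predictors. We leave open whether $m^*$ can be attained in polynomial time, whether the factor $\log3$ in Theorem 3 can be removed, and whether the bound for decision trees is tight.

## A Appendix to Section 3

Throughout the appendices, $\delta\in(0,1)$ is fixed and $n$ is sufficiently large.

### A.1 The Grid and Two Lemmas

Let $r=2^{-\lceil\sqrt L\rceil}$. Then $1/r=n^{o(1)}$, but $1/r$ exceeds every fixed power of $L$. A *cube* is a dyadic cube of side $r$. A *region* $E$ is a union of cubes in $[0,1)^d$, and $|E|$ is its volume.

Let $u$ be a negative power of 2 such that $N:=u^{-d}=\Theta(n/L)$. Write $x=(y,t)\in\mathbb R^{d-1}\times\mathbb R$ and $\ell_w(x)=t-w\cdot y$. The grid $\mathcal G$ consists of the $(d+2)N$ pairs

$$i=(w,b),\qquad w\in u\mathbb Z^{d-1}\cap[0,1)^{d-1},\quad b\in u\mathbb Z\cap[-d,2).$$

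For each pair, define

$$h_i=\mathbf 1\{\ell_w\ge b\},\qquad S_i(\rho)=\{b-\rho\le\ell_w<b\},\qquad D_i(E)=\frac{|E\cap S_i(r)|}r\in[0,1].$$

A set $I\subseteq\mathcal G$ *sees* $E$ if

$$|I|\min_{i\in I}D_i(E)\ge N|E|L^{-1/10}.\tag{2}$$

Finally, put $e(s)=\exp(2\pi\sqrt{-1}\,s)$ and $F_\theta=\sum_i\theta_ih_i$, where the sum is over the coordinates of $\theta$.

**Lemma 1 (Large Fourier Coefficients Are Rare).** *Let $E$ be a region with $|E|\ge L^{-6}$, let $I$ see $E$, and let $W$ be a measurable complex function with $|W|\le1$. Then*

$$\mathcal B=\Big\{\theta\in[0,1)^I:\ \Big|\int_QW\,e(F_\theta)\Big|\ge L^{-16}r^d\text{ for every cube }Q\subseteq E\Big\}$$

*has volume at most $n^{-(1-\delta)\kappa|I|}$. The required size of $n$ does not depend on $E$, $I$, or $W$.*

**Lemma 2 (Choice of Queries).** *Let $\nu$ be a measure on $[0,1)^d$ with density between $\delta$ and a constant $C_1$. Let $m_0=\Theta(n/L)$, and let $N$ be the least power of $2^d$ that is at least $(C_1+1)m_0$. There is $\mathcal G_0\subseteq\mathcal G$ with*

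$$|\mathcal G_0|\le m_0\big(\nu([0,1)^d)+(d+3)\delta\big)$$

*such that every region $E$ with $|E|\ge L^{-6}$ is seen by some $I\subseteq\mathcal G_0$ with $|I|\ge(1-\delta)m_0\nu(E)$.*

### A.2 Proofs of Theorems 1 and 3

*Proof of Theorem 1.* Let $\mu_a(\cdot)=\Pr[x_1\in\cdot\,,\,a_1=a]$, with density $f_a\le C_0$, and let $\mu=\mu_0+\mu_1$. For each cube, put

$$\psi(Q)=\mu(Q)H_2\big(\mu_1(Q)/\mu(Q)\big),\qquad\nu(Q)=\psi(Q)+\delta r^d,$$

where $\psi(Q)=0$ if $\mu(Q)=0$. Spread $\nu$ uniformly within each cube. Take $\mathcal G_0$ from Lemma 2 with $m_0=n/((1-\delta)^2\kappa L)$.

Martingale convergence gives $\sum_Q\psi(Q)\to\mathsf H$, so $|\mathcal G_0|\le(1+O(\delta))m^*$ for small $\delta$. With $k=\lfloor nL^{-5}\rfloor$, the other queries in Algorithm 1 number $O(nL^{-3/2})=o(m^*)$. Rescaling $\delta$ gives the claimed budget.

A vector $A'$ is *typical* if, for all $Q$ and $a$,

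$$\big|\#\{j:x_j\in Q,\ a_j'=a\}-n\mu_a(Q)\big|\le n^{2/3}.$$

The entropy bound for binomial coefficients shows that typical vectors have at most $2^{n\psi(Q)+n^{3/4}}$ restrictions to the individuals in $Q$. By Hoeffding's inequality, $A$ is typical with probability $1-o(1)$.

Let $Q_j$ be the cube containing $x_j$. Call $j$ *rare* if $\mu_{a_j}(Q_j)<L^{-8}r^d$. The expected number of rare individuals is at most $2nL^{-8}$, so with probability $1-o(1)$ there are at most $nL^{-7}$.

Condition on values of all the pairs $(Q_j,a_j)$ for which both events hold. The set of typical vectors is now fixed, and the $x_j$ are still independent. For $\theta\in[0,1)^{\mathcal G_0}$, let

$$\varphi_j(\theta)=\big|\mathbb E\,e(F_\theta(x_j))\big|=\frac1{\mu_{a_j}(Q_j)}\Big|\int_{Q_j}f_{a_j}e(F_\theta)\Big|.$$

Consider the typical vectors $A'$ at Hamming distance more than $k$ from $A$. By Fourier inversion on $\mathbb Z^{\mathcal G_0}$, the expected number of them having the same counts as $A$ on $\mathcal G_0$ is at most

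$$\int\Sigma(\theta)\,d\theta,\qquad\text{where }\ \Sigma(\theta)=\sum_{A'}\ \prod_{j:\,a_j'\ne a_j}\varphi_j(\theta).\tag{3}$$

Let $E(\theta)$ be the union of the cubes $Q$ for which $|\int_Qf_ae(F_\theta)|\ge C_0L^{-16}r^d$ for some $a$. If $j$ is not rare and $Q_j\not\subseteq E(\theta)$, then $\varphi_j(\theta)\le C_0L^{-8}\le L^{-7}$.

**Case 1: $|E(\theta)|<L^{-6}$.** Since $A$ is typical, $E(\theta)$ contains $O(nL^{-6})$ individuals. Hence

$$\Sigma(\theta)\le2^{-k}\prod_j(1+2\varphi_j(\theta))\le2^{-k+O(nL^{-6})}=o(1).$$

**Case 2: $E(\theta)=E$, where $|E|\ge L^{-6}$.** Summing separately inside and outside $E$ gives

$$\Sigma(\theta)\le\prod_{Q\subseteq E}2^{n\psi(Q)+n^{3/4}}\prod_{j:Q_j\not\subseteq E}(1+\varphi_j(\theta))\le2^{n\nu(E)-\delta n|E|+O(nL^{-7})}.$$

Fix $E$ and a witnessing value $a(Q)$ for each $Q\subseteq E$. There are at most $3^{r^{-d}}$ such choices. Take $I$ from Lemma 2 and fix the coordinates of $\theta$ outside $I$. Apply Lemma 1 with

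$$W=C_0^{-1}f_{a(Q)}\,e\Big(\sum_{i\in\mathcal G_0\setminus I}\theta_ih_i\Big)\quad\text{on each }Q\subseteq E.$$

By Fubini's theorem, the corresponding $\theta$ have volume at most $n^{-(1-\delta)^2\kappa m_0\nu(E)}=2^{-n\nu(E)}$. So Case 2 contributes at most $3^{r^{-d}}2^{-\delta nL^{-6}/2}=o(1)$ to (3).

Thus, with probability $1-o(1)$, the vector $\hat A$ exists and differs from $A$ in at most $k$ places. It does not depend on the random directions used in Theorem 2, so Step 4 succeeds with probability $1-o(1)$. ∎

*Proof of Theorem 3.* Repeat the argument with $\psi(Q)=\mu(Q)\log3$. Use $\mu$ and its density in place of $\mu_a$ and $f_a$. Condition only on the $Q_j$, assuming that every cube contains $n\mu(Q)\pm n^{2/3}$ points and that at most $nL^{-7}$ individuals are rare.

In (3), sum over all $z\in\{-1,0,1\}^n$ with more than $k$ nonzero entries, taking the product over the support of $z$. In Case 1, the factor $1+2\varphi_j$ becomes $1+4\varphi_j$. In Case 2, each individual in $E$ contributes a factor of at most 3, and every other individual contributes $1+2\varphi_j$. Both final bounds are unchanged.

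Hence, with probability $1-o(1)$, no such $z$ has all its counts on $\mathcal G_0$ equal to zero. For every $A$, any $\hat A$ with the same counts is then within distance $k$ of $A$. Theorem 2 recovers the difference. ∎

### A.3 Proof of Lemma 2

Each point of $[0,1)^d$ lies in exactly $rN$ of the slabs $S_i(r)$. Put

$$q_i=\frac{\nu(S_i(r))}r+\delta\le C_1+1,\qquad p_i(E)=\frac{\nu(E\cap S_i(r))}{rq_i}\le\min\Big\{1,\frac{C_1}\delta D_i(E)\Big\}.$$

Include each $i$ in $\mathcal G_0$ independently with probability $m_0q_i/N$. Then

$$\mathbb E|\mathcal G_0|=m_0\big(\nu([0,1)^d)+(d+2)\delta\big),\qquad\mathbb E\sum_{i\in\mathcal G_0}p_i(E)=m_0\nu(E).$$

There are $\exp(n^{o(1)})$ regions. By Hoeffding's inequality, some choice of $\mathcal G_0$ puts all these quantities within $n^{2/3}$ of their means.

Given $E$ with $|E|\ge L^{-6}$, order the values $D_i(E)$, $i\in\mathcal G_0$, as $D_{(1)}\ge D_{(2)}\ge\cdots$. Let $l_0=\lceil(1-\delta)m_0\nu(E)\rceil$. The first $l_0$ indices contribute at most $l_0$ to $\sum p_i(E)$. Therefore

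$$\sum_{l>l_0}D_{(l)}\ge\frac\delta{C_1}\big(\delta m_0\nu(E)-n^{2/3}-1\big)\ge cN|E|.$$

Since $\sum_{l_0<l\le|\mathcal G_0|}1/l=O(\log L)$, some $l>l_0$ satisfies $lD_{(l)}\ge N|E|L^{-1/10}$. Let $I$ consist of the first $l$ indices. ∎

## B Proof of Lemma 1

Put $\gamma=\delta\kappa/2$ and $\Omega=[0,1)^{d-1}\times[-1,2)$. Let $T_sF(y,t)=F(y,t+s)$, and let $Q^+$ be the union of a cube $Q$ with the cube directly below it. We abbreviate $D_i=D_i(E)$. For functions, $\|\cdot\|$ is the Lebesgue 2-norm and $\hat g(\xi)=\int g(x)e(-\xi\cdot x)\,dx$.

### B.1 Background: Relevant Results in Analysis

**Fact 1 (Bessel).** *If $g$ is supported in $[0,1]^p$ and $\lambda\ne0$, then $\sum_{k\in\mathbb Z^p}|\hat g(\lambda k)|^2\le(1+1/|\lambda|)^p\|g\|^2$.*

To see this, split $[0,1]^p$ into $\lceil|\lambda|\rceil^p$ boxes of side at most $1/|\lambda|$. Apply Parseval's identity on each, and combine by Cauchy–Schwarz.

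**Fact 2 (Nuclear Norm).** *The sum of singular values $\|\cdot\|_*$ is at most the sum of the Euclidean norms of the rows. It does not increase on passing to a principal submatrix or to a block diagonal part. A matrix of inner products $\int\alpha_i\beta_{i'}$ has nuclear norm at most $(\sum\|\alpha_i\|^2)^{1/2}(\sum\|\beta_{i'}\|^2)^{1/2}$.*

**Fact 3 (Dual Sudakov; see [14]).** *Let $\Gamma\in\mathbb R^I$ have independent centered Gaussian coordinates with variances $v_i>0$. Let $\Phi$ be a seminorm with $\mathbb E\Phi(\Gamma)\le\alpha$. Any subset of a translate of $\mathcal E=\{\eta:\sum\eta_i^2/v_i\le|I|\}$ splits into at most $2\exp(|I|/2)$ parts of $\Phi$-diameter at most $8\alpha$.*

Indeed, the symmetric set $\{\Phi\le2\alpha\}$ has Gaussian measure at least $1/2$. Its translate by a point of $\mathcal E$ therefore has measure at least $\frac12\exp(-|I|/2)$. Points at pairwise $\Phi$-distance more than $4\alpha$ give disjoint translates, and a maximal such collection gives the partition.

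### B.2 Thin Slabs Are Nearly Orthogonal

**Lemma 3.** *Let $n^{-1+\gamma}\le\rho\le n^{-1/d-\gamma}$, and write $S_i=S_i(\rho)$.*

*(a) Let $\omega=\sum_{Q\subseteq E}\omega_Q$, where $\omega_Q$ is supported in $Q^+$, $0\le\omega_Q\le2L^{32}$, and $\int\omega_Q=r^d$. The matrix $M_{ii'}=\int\omega\mathbf 1_{S_i}\mathbf 1_{S_{i'}}$, indexed by $\mathcal G$, satisfies*

$$\|M-\rho\operatorname{diag}(D_i)\|_*\le N\rho\,r^{1/5}.$$

*(b) The function $G=\mathbf 1_\Omega\sum_{i\in\mathcal G}\mathbf 1_{S_i}$ can be written as $G_1+G_2$, both supported in $\Omega$, with $0\le G_1\le N\rho$ and $\|G_2\|\le CN\rho\,r^{1/4}$.*

*Proof.* Note that $\rho/u\le n^{-\gamma}$. For a function $p$ on $\mathbb R$, let $p^{\rm lo}$ and $p^{\rm hi}$ be its parts with frequencies of magnitude below and above $1/(2u)$. Put $\chi=\mathbf 1_{[-\rho,0)}$, so that $\mathbf 1_{S_i}=\chi(\ell_w-b)$. Since $|\hat\chi|\le\rho$, we have $\|\chi^{\rm lo}\|^2\le\rho^2/u$. Moreover,

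$$\sum_{b\in u\mathbb Z}\Big|\int p\,\chi^{\rm hi}(\cdot-b)\Big|^2\le\rho\|p^{\rm hi}\|^2,\qquad\sum_{b\in u\mathbb Z}\Big|\int p\,\chi^{\rm lo}(\cdot-b)\Big|^2\le\frac{\rho^2}u\|p^{\rm lo}\|^2.\tag{4}$$

For both bounds, move the frequency projection onto $p$ and apply Cauchy–Schwarz on $[b-\rho,b)$. The first bound follows because these intervals are disjoint. The second follows from the sampling identity $\sum_b|p^{\rm lo}(b+s)|^2=\|p^{\rm lo}\|^2/u$.

**Step 1: Off-diagonal entries.** Write $M=M^{\rm lo}+M^{\rm hi}$ by splitting $\chi$ in the factor $\mathbf 1_{S_{i'}}$. Fact 2, applied on $\Omega$, gives $\|M^{\rm lo}\|_*\le L^CN\rho\sqrt{\rho/u}$.

Fix $i=(w,b)$, and let $g_s(y)=\omega(y,b+s+w\cdot y)$. For $i'=(w',b')$ with $w-w'=uk\ne0$,

$$M^{\rm hi}_{ii'}=\int_{-\rho}^0\int g_s(y)\,\chi^{\rm hi}(b+s+uk\cdot y-b')\,dy\,ds.$$

Apply Cauchy–Schwarz in $s$. Then apply (4) to the density of the pushforward of $g_s(y)\,dy$ under $y\mapsto b+s+uk\cdot y$. This gives

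$$\sum_{i':\,w'\ne w}|M^{\rm hi}_{ii'}|^2\le\frac{\rho^2}u\int_{-\rho}^0\ \sum_{0<\|k\|_\infty<1/u}\ \int_{|\lambda|\ge1/2}|\hat g_s(\lambda k)|^2\,d\lambda\,ds.$$

Consider the terms with a given first coordinate $k_1\ne0$. Sum over the other coordinates using Fact 1, and then integrate over $\lambda$ using Plancherel's theorem. The result is at most $3^{d-2}\|g_s\|^2/|k_1|$. The same holds with any other coordinate in place of the first. Summing the harmonic series bounds the display by $L^C\rho^3/u$.

Distinct parallel slabs are disjoint, so $M-\operatorname{diag}M$ is obtained from $M$ by deleting the blocks with $w=w'$. Delete these blocks from both $M^{\rm lo}$ and $M^{\rm hi}$. Fact 2 gives

$$\|M-\operatorname{diag}M\|_*\le L^CN\rho\,n^{-\gamma/2}.\tag{5}$$

**Step 2: Functions with little low-frequency content.** Suppose that $\zeta$ is supported in $\Omega$, with $\|\zeta\|\le B$ and $|\hat\zeta(\xi)|\le Br|\xi|$ for all $\xi\in\mathbb R^d$. We claim that

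$$\sum_{i\in\mathcal G}\Big|\int_{S_i}\zeta\Big|\le CBN\rho\,r^{1/4}.\tag{6}$$

Let $p_w$ be the density of the pushforward of $\zeta\,dx$ under $\ell_w$, so that $\hat p_w(\lambda)=\hat\zeta(-\lambda w,\lambda)$. Let $\tilde\zeta(y,\lambda)$ be the Fourier transform of $\zeta$ in $t$ alone. By Fact 1,

$$\sum_w|\hat p_w(\lambda)|^2\le\Big(1+\frac1{u|\lambda|}\Big)^{d-1}\int|\tilde\zeta(y,\lambda)|^2\,dy.$$

The integral of the left side over $|\lambda|\ge1/(2u)$ is thus at most $CB^2$. Its integral over $r^{-1/2}\le|\lambda|\le1/(2u)$ is at most $CB^2u^{1-d}r^{1/2}$. This last bound also holds over $|\lambda|\le r^{-1/2}$, because $|\hat p_w(\lambda)|\le CBr|\lambda|$. Now (4) yields

$$\sum_i\Big|\int_{S_i}\zeta\Big|^2\le CB^2(\rho+N\rho^2r^{1/2})\le CB^2N\rho^2r^{1/2},$$

since $N\rho\ge n^{\gamma-o(1)}$. Cauchy–Schwarz gives (6).

**Step 3: Diagonal entries.** Let $\omega_E=\frac1r\int_0^rT_{-s}\mathbf 1_E\,ds$. This function is $1/r$-Lipschitz in $t$, and $\int\omega_E(y,b+w\cdot y)\,dy=D_i$. Hence $|\int_{S_i}\omega_E-\rho D_i|\le\rho^2/r$.

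The function $\zeta=\omega-\omega_E$ is a sum of at most $r^{-d}$ pieces. Each has integral zero, 1-norm at most $2r^d$, and support of diameter $O(r)$. So (6) applies with $B=L^C$, and

$$\sum_i|M_{ii}-\rho D_i|\le L^CN\rho\,r^{1/4}+CN\rho^2/r.$$

Together with (5), this proves (a).

**Step 4: Part (b).** Let $G_1$ be the average of $G$ on each cube of $\Omega$. The slabs with a given $w$ occupy at most a fraction $\rho/u$ of any cube, so $G_1\le N\rho$. The remainder $G_2$ has mean zero on every cube, so (6) applies with $B=C\|G_2\|$. Therefore

$$\|G_2\|^2=\int G_2G\le C\|G_2\|N\rho\,r^{1/4}.\qquad∎$$

### B.3 Covering $\mathcal B$ One Scale at a Time

We cover $\mathcal B$ by successively smaller sets. At almost every scale, the diameter shrinks by a growing factor while the number of sets grows by only $C^{|I|}$.

Let $K$ be the least power of 2 that is at least $L^{1/20}$. Put

$$\tau=L^{-1/10},\qquad J=800,\qquad\rho_k=n^{-1+\gamma}K^k.$$

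Let $k_*$ be the largest $k$ with $\rho_k\le n^{-1/d-\gamma}$, so $k_*=\Theta(L/\log L)$. Define norms on $\mathbb R^I$ by

$$|\eta|_k^2=\frac{\rho_k}{|E|}\sum_{i\in I}D_i\eta_i^2.$$

Note that $|\eta|_{k+1}=\sqrt K\,|\eta|_k$. By (2), we have $\min_{i\in I}D_i\ge L^{-7}$ and $|I|\ge NL^{-7}$. The ball $\{|\eta|_k\le\tau\}$ is the ellipsoid of Fact 3 with variances

$$v_i=\frac{\tau^2|E|}{\rho_k|I|D_i}\le\frac\tau{N\rho_k},\tag{7}$$

where the inequality is again (2).

**Good levels.** For $\theta\in\mathcal B$, $Q\subseteq E$, and $-J\le k\le k_*$, let

$$U_k=\frac1{\rho_k}\int_0^{\rho_k}T_s\big(W\,e(F_\theta)\mathbf 1_Q\big)\,ds.$$

This function is supported in $Q^+$, has modulus at most 1, and has integral $\int_QWe(F_\theta)$. By Cauchy–Schwarz and the definition of $\mathcal B$,

$$\tfrac12L^{-32}r^d\le\|U_k\|^2\le r^d.\tag{8}$$

For $0\le k<k_*$, put

$$\beta_k(\theta,Q)=\frac{\|T_{\rho_k}U_{k-J}-U_{k-J}\|^2}{\|U_{k-J}\|^2}\le4.$$

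The ratios $\rho_k/\rho_{k-J}$ and $\rho_{k+1}/(2\rho_k)$ are integers. Hence $U_{k+1}$ is an average of translates of $\frac12(U_{k-J}+T_{\rho_k}U_{k-J})$. The parallelogram law gives $\|U_{k+1}\|^2\le(1-\beta_k/4)\|U_{k-J}\|^2$, and so

$$\beta_k\le4\ln\big(\|U_{k-J}\|^2/\|U_{k+1}\|^2\big).$$

These bounds telescope. By (8), $\sum_k\beta_k(\theta,Q)=O(\log L)$.

Call $k$ *good for $\theta$* if the average of $\beta_k(\theta,Q)$ over $Q\subseteq E$ is at most $L^{-1/2}$. For each $\theta\in\mathcal B$, all but $O(\sqrt L\log L)$ levels are good.

**Lemma 4 (Contraction).** *Suppose that $P\subseteq\mathcal B$ has $|\cdot|_k$-diameter at most $\tau$, and that $k$ is good for every $\theta\in P$. Then $P$ splits into at most $C^{|I|}$ sets of $|\cdot|_{k+1}$-diameter at most $\tau$.*

*Proof.* Write $\rho=\rho_k$ and $\sigma=\rho_{k-J}$, so $\sigma\le L^{-40}\rho$. Let $\Gamma$ be the Gaussian vector with variances (7). Define $g_\eta^s=\sum_{i\in I}\eta_i\mathbf 1_{S_i(s)}$ and $g_\eta=g_\eta^\rho$. Then $T_sF_\eta=F_\eta+g_\eta^s$ for $s\ge0$.

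**Step 1: Control variation at scale $\sigma$.** Consider the seminorm given by

$$\Phi_1(\eta)^2=\frac1\sigma\int_0^\sigma\|\mathbf 1_\Omega\,g_\eta^s\|^2\,ds.$$

We have $\mathbb E\Phi_1(\Gamma)^2\le\sigma\sum v_i\le L^{-33}|E|$. By Fact 3, we may split $P$ into $C^{|I|}$ parts in which all differences satisfy $\Phi_1^2\le CL^{-33}|E|$. Fix one part and a point $\theta_0$ in it.

**Step 2: Use that the level is good.** Let $U_Q$ be the function $U_{k-J}$ associated with $(\theta_0,Q)$. Put

$$\omega=\sum_{Q\subseteq E}r^d\frac{|U_Q|^2}{\|U_Q\|^2}.$$

By (8), this weight satisfies the hypotheses of Lemma 3(a).

Let $\theta=\theta_0+\eta$ lie in the same part, with corresponding functions $U'_Q$. Then

$$U'_Q=U_Qe(F_\eta)+R_Q,\qquad|R_Q|\le\mathbf 1_{Q^+}\frac{2\pi}\sigma\int_0^\sigma|g_\eta^s|\,ds.$$

Each point lies in at most two of the sets $Q^+$, so $\sum_Q\|R_Q\|^2\le C\Phi_1(\eta)^2$. Next,

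$$T_\rho U'_Q-U'_Q=(T_\rho U_Q-U_Q)\,e(F_\eta+g_\eta)+U_Qe(F_\eta)\big(e(g_\eta)-1\big)+T_\rho R_Q-R_Q.$$

Using $\|U'_Q\|\le\|U_Q\|+\|R_Q\|$ and $\beta_k\le4$, we obtain

$$\|U_Q(e(g_\eta)-1)\|\le\big(\beta_k(\theta_0,Q)^{1/2}+\beta_k(\theta,Q)^{1/2}\big)\|U_Q\|+4\|R_Q\|.$$

Square this, multiply by $r^d/\|U_Q\|^2\le2L^{32}$, and sum over $Q$. Since $k$ is good for both points,

$$\int\omega\,|e(g_\eta)-1|^2\le CL^{-1/2}|E|+CL^{32}\Phi_1(\eta)^2\le CL^{-1/2}|E|.\tag{9}$$

By the triangle inequality, the final bound in (9) holds, with a larger $C$, for the difference of any two points in the part.

**Step 3: Pass from small phases to small coefficients.** The weight $\omega$ is now fixed. Let $Y$ be the restriction of $M-\rho\operatorname{diag}(D_i)$ to $I\times I$, and let $|Y|=(Y^2)^{1/2}$. Define two more seminorms:

$$\Phi_2(\eta)=(\eta^\top|Y|\eta)^{1/2},\qquad\Phi_3(\eta)=\Big(\int\omega\,g_\eta^4\Big)^{1/4}.$$

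Put $v=\tau/(N\rho)$. By (7) and Lemma 3(a),

$$\mathbb E\Phi_2(\Gamma)^2\le v\|Y\|_*\le\tau r^{1/5}\le\tau^3|E|.$$

Let $V=\sum_{i\in I}v_i\mathbf 1_{S_i(\rho)}$ be the pointwise variance of $g_\Gamma$. On $\Omega$ we have $V\le vG$. Also,

$$\int\omega V=\sum_{i\in I}v_iM_{ii}\le\tau^2|E|+v\|Y\|_*\le2\tau^2|E|.$$

Lemma 3(b), which also gives $\|G\|\le CN\rho$, now yields

$$\mathbb E\Phi_3(\Gamma)^4=3\int\omega V^2\le3vN\rho\int\omega V+12L^{32}v^2\|G\|\|G_2\|\le C\tau^3|E|.$$

Apply Fact 3 twice more. This splits the part into $C^{|I|}$ sets in which every difference $\eta$ satisfies

$$\Phi_2(\eta)^2+\Phi_3(\eta)^4\le C\tau^3|E|.$$

For real $s$, we have $s^2\le C(|e(s)-1|^2+s^4)$. Also, $\int\omega g_\eta^2=\rho\sum_{i\in I}D_i\eta_i^2+\eta^\top Y\eta$. Combining these facts with (9),

$$|\eta|_k^2\le\frac1{|E|}\Big(\int\omega g_\eta^2+\Phi_2(\eta)^2\Big)\le C(L^{-1/2}+\tau^3)\le CL^{-3/10}.$$

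This is less than $\tau^2/K$, because $\tau^2/K\ge\frac12L^{-1/4}$. Hence $|\eta|_{k+1}\le\tau$. ∎

*Proof of Lemma 1.* Divide $\mathcal B$ into at most $2^{k_*}\le n$ classes according to which levels are good. Cut each class into at most $(2n^\gamma)^{|I|}$ pieces using boxes of side $n^{-\gamma}$. Each piece has squared $|\cdot|_0$-diameter at most $\rho_0|I|n^{-2\gamma}/|E|\le\tau^2$.

Refine the pieces for $k=0,\dots,k_*-1$, so that after level $k$ they have $|\cdot|_{k+1}$-diameter at most $\tau$. At a good level, Lemma 4 multiplies their number by at most $C^{|I|}$. At any other level, the usual volume bound for covering a ball multiplies it by at most $(C\sqrt K)^{|I|}$. The total factor is at most

$$\exp\Big(|I|\cdot O\big(L/\log L+\sqrt L\log^2L\big)\Big)=n^{o(|I|)}.$$

Each final piece lies in a translate of $\{|\eta|_{k_*}\le\tau\}$. By (7), this ellipsoid has volume at most

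$$\prod_{i\in I}(Cv_i)^{1/2}\le\Big(\frac C{N\rho_{k_*}}\Big)^{|I|/2}=n^{(-\kappa+\gamma/2+o(1))|I|}.$$

Multiplying by the number of pieces, and recalling that $2\gamma=\delta\kappa$,

$$\operatorname{vol}\mathcal B\le n^{(-\kappa+3\gamma/2+o(1))|I|}\le n^{-(1-\delta)\kappa|I|}.\qquad∎$$
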